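\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\mathrm{TV}}

\title{Wasserstein Convergence of ULMC Methods beyond Log-Concavity: A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Underdamped Langevin Monte Carlo (ULMC) methods are standard tools for sampling in high dimension. Lyu, Wang and Yang recently proved error bounds of order $d^{1/2}h$, $d^{1/2}h^{3/2}$ and $dh^2$ for a predictor-corrector family containing the Euler-type, randomized and UBU-type schemes. The bounds hold in $\W_1$ for potentials that are strongly convex at infinity, and in $\W_2$ for strongly convex ones. We give a short proof of all these bounds, on an explicit stepsize range containing theirs. The dimension-free contraction of the diffusion, which they quote, is proved here by splitting a test function into a bounded part and a slowly varying part, with no reflection coupling. The three convergence orders come from a single quadrature error along a straight line, and the moment bounds from a single deterministic inequality.
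\end{abstract}

\section{Introduction}

A common way to sample from a density proportional to $e^{-U}$ on $\R^d$ is to discretize the underdamped Langevin dynamics (ULD)
\begin{equation}\label{eq:ULD}
\dd X_t=V_t\,\dd t,\qquad
\dd V_t=-\gamma V_t\,\dd t-\alpha\nabla U(X_t)\,\dd t+\sigma\,\dd W_t,\qquad \sigma:=\sqrt{2\gamma\alpha}.
\end{equation}
Here $\gamma,\alpha>0$ and $W$ is a Brownian motion in $\R^d$. The process $Z=(X,V)$ preserves the probability measure $\pi\propto\exp(-U(x)-|v|^2/(2\alpha))$; see \cite[Proposition 6.1]{Pav}.

For strongly convex $U$, Wasserstein error bounds are known for the exponential Euler method \cite{CCBJ,DRD}, for randomized midpoint methods \cite{SL,HHH} and for the UBU splitting \cite{SZ}. In that setting, sharper bounds for particular midpoint rules were recently found by other techniques \cite{CCLZ}. Without convexity, Schuh and Whalley \cite{SW} treated the Euler and UBU schemes. Lyu, Wang and Yang \cite{LWY} then placed the Euler-type, randomized and UBU-type methods in one family, added cheaper variants, and bounded the error of the whole family under strong convexity at infinity.

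The proof in \cite{LWY} has three ingredients: ergodicity of ULD, uniform moment bounds and finite-time error estimates. The last two take ten technical lemmas and a quoted convergence theorem. The first is quoted from Schuh \cite{Sch}, who glues two metrics together and adapts the reflection coupling of \cite{EGZ}. The shorter calculation in \cite[Appendix A]{MW} also uses reflection. This suggests a question.

\medskip
\noindent{\bf (Q).} {\it Can the same bounds, for the same stepsizes, be proved in a few pages from textbook facts?}
\medskip

We show that they can. We keep the three ingredients and combine them by the usual telescoping sum, as formulated by Schuh and Souttar \cite{SS}. The simplification lies in how each ingredient is obtained (see also Table \ref{tab}).

\begin{itemize}
\item \textbf{Ergodicity by splitting the test function.} Synchronous coupling shows that the semigroup turns a Lipschitz function into a bounded function plus a function with small Lipschitz constant. A Girsanov estimate then reduces the oscillation of the bounded part. No single coupling has to work at all distances, so no special metric is needed.
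\item \textbf{Moment bounds by removing the noise.} After a Gaussian autoregression is subtracted, one inequality for the noise-free step controls the scheme pathwise. Minkowski's inequality gives the second and fourth moments together. Long-time moment bounds for ULD are not used.
\item \textbf{One local error for three orders.} We replace both the exact path and the predictor by the straight line $x+sv$. What remains is the error of a one-point quadrature rule for a deterministic function. The rectangle, Monte Carlo and midpoint rules give the orders $1$, $\frac32$ and $2$.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{The two proofs compared.}\label{tab}
\begin{tabular}{lll}
\toprule
Ingredient & In \cite{LWY} & Here\\
\midrule
Ergodicity of ULD & quoted from \cite{Sch} & proved in Section \ref{sec:erg}\\
Long-time moments of ULD & Lyapunov estimate & not needed\\
Moments of the scheme & five lemmas, two recursions & Lemma \ref{lem:drift}, one recursion\\
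One-step errors & five lemmas & Lemma \ref{lem:local}\\
Local to global error & quoted theorem & inequality \eqref{eq:global}\\
\bottomrule
\end{tabular}
\end{table}

Several tools are borrowed. The twisted norm below is that of \cite{DRD}, and the Girsanov estimate is a case of the coupling by change of measure in \cite{GW}. Combining control at large distances with overlap at bounded distances is the principle of Harris-type theorems such as \cite{HM}. Splittings into bounded and Lipschitz parts are standard, and one is used for another purpose in \cite{MW}; we have not seen one used to prove this contraction. Our Lyapunov function is a centered form of the one in \cite{LWY}, which goes back to \cite{MSH}. Subtracting a linear Gaussian process is a familiar device for stochastic PDEs \cite{DZ}, and the passage from local to global error is Milstein's argument \cite{MT}.

Section \ref{sec:setting} describes the scheme and the assumptions. Section \ref{sec:three} states the three ingredients, and Section \ref{sec:main} deduces the main theorem from them. They are proved in Sections \ref{sec:erg}--\ref{sec:finite}.

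\section{The unified ULMC scheme and the assumptions}\label{sec:setting}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_r:=(\E|Y|^r)^{1/r}$, and $\W_j$ for the $L^j$-Wasserstein distance. The semigroup of \eqref{eq:ULD} is $P_t$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\gamma,\alpha,L,L_2,a,R,\kappa,L_H,\bar\sigma$ of the assumptions in force, and never on the dimension, the stepsize or the number of steps.

Besides Girsanov's theorem and Kantorovich duality, we use two classical inequalities. A convex function $U$ with $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:coco}
|\nabla U(x)-\nabla U(y)|^2\le L\langle\nabla U(x)-\nabla U(y),x-y\rangle .
\end{equation}
Probability measures satisfy the Bretagnolle--Huber inequality \cite{BH}
\begin{equation}\label{eq:BH}
\TV(\mu,\mu'):=\sup_{0\le f\le1}|\mu(f)-\mu'(f)|\le\big(1-e^{-\mathrm{KL}(\mu|\mu')}\big)^{1/2}.
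\end{equation}

\subsection{The predictor-corrector scheme}

Let $\psi(r):=e^{-\gamma r}$, $\phi(r):=(1-e^{-\gamma r})/(\gamma r)$ and $K(r):=(r\phi(r),\psi(r))$. For $v\in\R^d$, the product $K(r)v$ means $(r\phi(r)v,\psi(r)v)\in\R^{2d}$. Variation of constants gives
\begin{equation}\label{eq:voc}
Z_t=(X_0,0)+K(t)V_0-\alpha\int_0^tK(t-s)\nabla U(X_s)\,\dd s+\sigma\int_0^tK(t-s)\,\dd W_s .
\end{equation}

Take continuous functions $\Phi_i,\Psi_i$, $i=1,2,3$, and put $K_i(r):=(r\Phi_i(r),\Psi_i(r))$. Let $\ell_1,\ell_2\in\{0,1\}$ and let $\tau_k\in[0,1]$ be i.i.d., with $Z_0$, $W$ and $(\tau_k)$ independent. Set $s_k:=\tau_kh$. The scheme of \cite{LWY} starts from $\bar Z_0=Z_0$ and updates $\bar Z_k=(\bar X_k,\bar V_k)$ by
\begin{equation}\label{eq:scheme}
\begin{aligned}
\bar X_{k+\tau_k}&=\bar X_k+s_k\Phi_1(s_k)\bar V_k-\ell_1\alpha\gamma^{-1}s_k(1-\Phi_2(s_k))\nabla U(\bar X_k)+\ell_2\zeta_k,\\
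\bar Z_{k+1}&=(\bar X_k,0)+K_1(h)\bar V_k-\alpha hK_2(h-s_k)\nabla U(\bar X_{k+\tau_k})+\xi_k,
\end{aligned}
\end{equation}
where
\[
\zeta_k:=\sigma\int_0^{s_k}(s_k-s)\Phi_3(s_k-s)\,\dd W_{kh+s},\qquad
\xi_k:=\sigma\int_0^hK_3(h-s)\,\dd W_{kh+s}.
\]
Its transition kernel is denoted by $Q$. The Euler-type schemes have $\tau_k\equiv0$, the randomized ones have uniform $\tau_k$, and the UBU-type ones have $\tau_k\equiv\frac12$. Eleven examples are listed in \cite[Table 3]{LWY}.

\subsection{Assumptions}

\begin{assumption}[\textbf{Potential and friction}]\label{as:U}
The gradient $\nabla U$ is $L$-Lipschitz and $|\nabla U(0)|\le L_2\sqrt d$. For some $a>0$ and $R\ge0$,
\[
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge a|x-y|^2\qquad\text{whenever }|x-y|\ge R .
\]
If $R=0$, assume $\gamma^2\ge\frac43\alpha L$ and set $j:=2$. If $R>0$, assume $\gamma^2\ge\frac43\alpha L^2/a$ and set $j:=1$.
\end{assumption}

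Since $a\le L$, we have $\alpha L\le\frac34\gamma^2$ in both cases.

\begin{assumption}[\textbf{Scheme of order $p$}]\label{as:scheme}
One of the following holds:
\begin{enumerate}
\item $(p,q)=(1,1)$, and the law of $\tau_k$ is arbitrary;
\item $(p,q)=(\frac32,1)$, and $\tau_k$ is uniform on $[0,1]$;
\item $(p,q)=(2,2)$, $\tau_k\equiv\frac12$, and $\nabla^2U$ is $L_H$-Lipschitz in operator norm.
\end{enumerate}
Moreover, for some $\kappa\ge0$, all $r\in(0,h]$ and $i=2,3$,
\begin{align*}
|\Phi_1(r)-\phi(r)|&\le\kappa r^{p},&|\Psi_1(r)-\psi(r)|&\le\kappa r^{p+1},\\
|\Phi_i(r)-\phi(r)|&\le\kappa r^{p-1},&|\Psi_i(r)-\psi(r)|&\le\kappa r^{p}.
\end{align*}
\end{assumption}

\begin{assumption}[\textbf{Stepsize}]\label{as:h}
With the last term omitted when $\kappa=0$,
\[
0<h\le h_0:=1\wedge\frac1{5\gamma}\wedge\frac{\gamma a}{64(1+\kappa)\alpha L^2}\wedge
\frac{\alpha a}{(1+\gamma)\kappa\,\big(2+13\alpha L/(1\wedge\gamma)\big)} .
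\]
\end{assumption}

Section \ref{sec:compare} checks that the hypotheses of \cite{LWY} imply these three assumptions.

\section{Ergodicity, uniform moment bounds and finite-time error}\label{sec:three}

The first estimate concerns ULD alone. It is due to Schuh \cite[Theorems 1 and 5]{Sch}, up to the form of the friction condition.

\begin{prop}[\textbf{Exponential ergodicity}]\label{prop:erg}
Under Assumption \ref{as:U}, there are $C_E\ge1$ and $\lambda>0$, depending only on $\gamma,\alpha,L,a,R$, such that
\begin{equation}\label{eq:erg}
\W_j(\mu P_t,\mu'P_t)\le C_Ee^{-\lambda t}\,\W_j(\mu,\mu')
\end{equation}
for all $t\ge0$ and all probability measures $\mu,\mu'$ with finite $j$-th moments.
\end{prop}

The other two concern the scheme.

\begin{prop}[\textbf{Uniform moment bounds}]\label{prop:mom}
Under Assumptions \ref{as:U}--\ref{as:h},
\[
\sup_{k\ge0}\|\bar Z_k\|_{2q}\le C\big(\|Z_0\|_{2q}+\sqrt d\big).
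\]
\end{prop}

\begin{prop}[\textbf{Finite-time error}]\label{prop:fin}
Under Assumptions \ref{as:U}--\ref{as:h}, for $nh\le2$,
\[
\|Z_{nh}-\bar Z_n\|_2\le C\big(\|Z_0\|_{2q}+\sqrt d\big)^qh^p .
\]
\end{prop}

The proofs are given in Sections \ref{sec:erg}, \ref{sec:mom} and \ref{sec:finite}.

\section{Main result: error bounds with and without log-concavity}\label{sec:main}

\subsection{Error bound and mixing time}

\begin{thm}[\textbf{Non-asymptotic error bound}]\label{thm:main}
Let Assumptions \ref{as:U}--\ref{as:h} hold, and let $Z_0$ have law $\nu$ with $\E|Z_0|^{2q}\le\bar\sigma d^q$. For any pair $(C_E,\lambda)$ satisfying \eqref{eq:erg} and all $n\ge0$,
\begin{equation}\label{eq:main}
\W_j(\nu Q^n,\pi)\le\frac{C\,C_E}{1-e^{-\lambda}}\,d^{q/2}h^p+C\,C_E\,d^{1/2}e^{-\lambda nh}.
\end{equation}
\end{thm}

\begin{proof}
Put $N:=\lceil1/h\rceil$, so that $1\le Nh\le2$, and $n_i:=(n-iN)\vee0$. By Proposition \ref{prop:mom}, we may apply Proposition \ref{prop:fin} with initial law $\nu Q^{n_{i+1}}$ to get
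\[
\W_j\big(\nu Q^{n_i},\,\nu Q^{n_{i+1}}P_{(n_i-n_{i+1})h}\big)\le Cd^{q/2}h^p .
\]
If $n_i>0$, then $(n-n_i)h\ge i$. The triangle inequality and \eqref{eq:erg} therefore give
\[
\W_j(\nu Q^n,\nu P_{nh})
\le\sum_{i:\,n_i>0}\W_j\big(\nu Q^{n_i}P_{(n-n_i)h},\,\nu Q^{n_{i+1}}P_{(n-n_{i+1})h}\big)
\le C\,C_E\,d^{q/2}h^p\sum_{i\ge0}e^{-\lambda i}.
\]
Also $\W_j(\nu P_{nh},\pi)\le C_Ee^{-\lambda nh}\W_2(\nu,\pi)$, so it remains to show that $\pi$ has second moment at most $Cd$. The velocity contributes $\alpha d$. For the position, Assumption \ref{as:U} gives $\langle x,\nabla U(x)\rangle\ge\frac a2|x|^2-Cd$, and integration by parts gives $\int\langle x,\nabla U(x)\rangle\,\dd\pi=d$.
\end{proof}

Choosing $h=h_0\wedge(c\,\epsilon\,d^{-q/2})^{1/p}$ in \eqref{eq:main} yields the mixing times.

\begin{cor}[\textbf{Mixing time}]
In the setting of Theorem \ref{thm:main}, accuracy $\epsilon\in(0,1)$ in $\W_j$ is reached within $\widetilde{\mathcal O}(d^{1/2}\epsilon^{-1})$, $\widetilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$ and $\widetilde{\mathcal O}(d^{1/2}\epsilon^{-1/2})$ steps for $p=1,\frac32,2$, respectively. Here $\widetilde{\mathcal O}$ hides a logarithmic factor.
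\end{cor}

\subsection{Recovering the theorems of Lyu, Wang and Yang}\label{sec:compare}

The case $R=0$ gives Theorems 5.1--5.3 of \cite{LWY}, and the case $R>0$ gives their Theorems 5.4--5.6. Their friction conditions are $\gamma^2>\frac43\alpha L$ and $\gamma^2>2\alpha(L+a)^2/a$, which imply ours. Their exponent vectors $\boldsymbol\eta_{\rm E},\boldsymbol\eta_{\rm R},\boldsymbol\eta_{\rm U}$ dominate $(p,p-1,p-1,p+1,p,p)$ for $p=1,\frac32,2$, which gives the coefficient bounds of Assumption \ref{as:scheme}. The conditions on $\nu$ are the same.

Their stepsize restriction, in which the dissipativity constant is $a/2$, includes
\[
h\le1,\qquad 4h\M^v\le\gamma,\qquad 8h\M^x\le\gamma\alpha a .
\]
The constants $\M^v,\M^x$ are explicit sums of nonnegative terms \cite[Section 6.1]{LWY}. Keeping only some of these terms, and writing $\kappa':=(1+\gamma)\kappa$, we find
\begin{align*}
\M^v&\ge\tfrac14\gamma^2+\tfrac12+\tfrac9{16}\gamma^4\ge\tfrac54\gamma^2,\\
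\M^x&\ge\big(3(1+\kappa)+4(1+\kappa^2)+\tfrac32+9\kappa^2\big)\alpha^2L^2\ge8(1+\kappa)\alpha^2L^2,\\
\M^x&\ge2(1+\gamma^{-2})(\kappa'L)^2+\tfrac38\gamma^2\alpha^2+\tfrac14\gamma\kappa'
\ge\gamma\kappa'\big(\sqrt3\,\alpha L/(1\wedge\gamma)+\tfrac14\big).
\end{align*}
As $8\sqrt3>13$, every stepsize allowed in \cite{LWY} satisfies $h\le h_0$.

Finally, the decay rate in \cite{LWY} is $\lambda/(\log C_E+1+\lambda/L)$, with $(C_E,\lambda)$ taken from \cite{Sch}. Theorem \ref{thm:main} applies to that same pair and gives the larger rate $\lambda$.

\section{Proof of Proposition \ref{prop:erg}: exponential ergodicity}\label{sec:erg}

For $z=(x,v)$, let
\[
|z|_*^2:=|\gamma x+v|^2+|v|^2 .
\]
This norm is equivalent to $|\cdot|$, with constants depending only on $\gamma$. In this section Lipschitz constants refer to $|\cdot|_*$.

\medskip\noindent\textbf{Step 1: contraction at large distances.}
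Let $Z,Z'$ solve \eqref{eq:ULD} from $z,z'$ with the same Brownian motion. Put $(x,v):=Z_t-Z'_t$ and $g:=\alpha(\nabla U(X_t)-\nabla U(X'_t))$. Then $\dot x=v$ and $\dot v=-\gamma v-g$, so
\begin{equation}\label{eq:deriv}
\tfrac12\tfrac{\dd}{\dd t}|(x,v)|_*^2=-\gamma\langle g,x\rangle-\gamma|v|^2-2\langle g,v\rangle .
\end{equation}
Suppose $|x|\ge R$. Then $|g|^2\le\frac34\gamma^2\langle g,x\rangle$. This follows from \eqref{eq:coco} if $R=0$, and from $|g|\le\alpha L|x|$ and $\langle g,x\rangle\ge\alpha a|x|^2$ if $R>0$. Hence $2|g||v|\le\frac{\sqrt3}2\gamma(\langle g,x\rangle+|v|^2)$, and \eqref{eq:deriv} is at most $-\frac\gamma8(\alpha a|x|^2+|v|^2)$.

If $|x|<R$, then $|g|\le\alpha LR$, and the same bound holds after adding $CR^2$. Thus $|Z_t-Z_t'|_*$ decays at a fixed exponential rate as long as it exceeds $\rho:=CR$, for a suitable $C$. That is, almost surely,
\begin{equation}\label{eq:sync}
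|Z_t-Z'_t|_*\le\big(e^{-ct}|z-z'|_*\big)\vee\rho .
\end{equation}
For $R=0$ this proves the proposition. From now on $R>0$, so $\rho>0$. The same coupling and Gr\"onwall's inequality also give
\begin{equation}\label{eq:short}
\Lip(P_tf)\le C\Lip(f),\qquad 0\le t\le1 .
\end{equation}

\medskip\noindent\textbf{Step 2: overlap at time one.}
Let $\chi\colon[0,1]\to\R^d$ be the cubic polynomial with $(\chi,\dot\chi)(0)=z'-z$ and $(\chi,\dot\chi)(1)=0$. The process $Z+(\chi,\dot\chi)$ starts at $z'$ and ends at $Z_1$. It solves \eqref{eq:ULD} with $W$ replaced by $W+\int_0^\cdot b_s\,\dd s$, where
\[
\sigma b:=\ddot\chi+\gamma\dot\chi+\alpha\big(\nabla U(X+\chi)-\nabla U(X)\big).
\]
The process $b$ is adapted and $|b|\le C|z-z'|_*$. By Girsanov's theorem, $Z_1$ has law $\delta_{z'}P_1$ under a measure $\mathbb P'$ with $\mathrm{KL}(\mathbb P|\mathbb P')=\frac12\E\int_0^1|b_s|^2\,\dd s$. So \eqref{eq:BH} yields
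\begin{equation}\label{eq:TV}
\TV(\delta_zP_1,\delta_{z'}P_1)\le\big(1-e^{-C|z-z'|_*^2}\big)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: splitting the test function.}
For Lipschitz $f$, define the oscillation at scale $\rho$ by
\[
\omega(f):=\sup\{|f(z)-f(z')|:\ |z-z'|_*\le\rho\}.
\]
By \eqref{eq:sync}, $\omega(P_tf)\le\omega(f)$. Normalize $\omega(f)=1$ and put $\beta:=e^{-ct}/\rho$. Then \eqref{eq:sync} gives $|P_tf(z)-P_tf(z')|\le1$ whenever $|z-z'|_*\le1/\beta$. Cutting a segment into pieces of at most this length, we obtain
\[
|P_tf(z)-P_tf(z')|\le1+\beta|z-z'|_*\qquad\text{for all }z,z'.
\]
It follows that
\[
f_1(z):=\inf_{z'}\big\{P_tf(z')+\beta|z-z'|_*\big\}
\]
is $\beta$-Lipschitz and that $f_0:=P_tf-f_1$ takes values in $[0,1]$. Apply \eqref{eq:short} to $f_1$ and \eqref{eq:TV} to $f_0$. This gives
\begin{equation}\label{eq:key}
|P_{t+1}f(z)-P_{t+1}f(z')|\le Ce^{-ct}\,\frac{|z-z'|_*}{\rho}+\big(1-e^{-C|z-z'|_*^2}\big)^{1/2}.
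\end{equation}

We use \eqref{eq:key} twice. At $t=0$ it shows that $\Lip(P_1f)\le C\omega(f)$. For $|z-z'|_*\le\rho$ and a large fixed $t=T-1$, its right-hand side is at most some $\theta<1$, so $\omega(P_Tf)\le\theta\,\omega(f)$. Neither $T$ nor $\theta$ depends on $d$. Hence, for $t\ge1$,
\[
\Lip(P_tf)\le C\omega(P_{t-1}f)\le C\theta^{\lfloor(t-1)/T\rfloor}\rho\,\Lip(f).
\]
Together with \eqref{eq:short} and Kantorovich duality, this proves \eqref{eq:erg}. \qed

\section{Proof of Proposition \ref{prop:mom}: uniform moment bounds}\label{sec:mom}

We first study one step without noise, and then restore the noise.

\subsection{The noise-free step}

Center the potential by setting
\[
U_0(x):=\alpha\big(U(x)-U(0)-\langle\nabla U(0),x\rangle\big),\qquad G:=\nabla U_0 .
\]
Assumption \ref{as:U} gives $|G(x)|\le\alpha L|x|$ and $\langle G(x),x\rangle\ge\alpha a|x|^2-2\alpha LR^2$. Since $\langle G(x),x\rangle\ge0$ for $|x|\ge R$, integration along rays gives $U_0\ge-\frac12\alpha LR^2$. Therefore
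\[
\V(z):=4U_0(x)+|z|_*^2+2\alpha LR^2+1
\]
satisfies
\begin{equation}\label{eq:V}
1+|z|_*^2\le\V(z)\le C(1+|z|^2),\qquad|\nabla\V(z)|\le C|z| .
\end{equation}
Let $F_\tau(z)$ be one step of \eqref{eq:scheme} from $z$, with $\tau_k=\tau$, with $\zeta_k=\xi_k=0$, and with $G$ in place of $\alpha\nabla U$.

\begin{lem}\label{lem:drift}
For all $z\in\R^{2d}$ and $\tau\in[0,1]$, we have $\V(F_\tau(z))\le(1-ch)\V(z)+Ch$.
\end{lem}

\begin{proof}
Write $(\Delta x,\Delta v):=F_\tau(z)-z$ and $g:=G(x)$. The deviations from an Euler step are
\[
e_x:=\Delta x-hv,\qquad e_v:=\Delta v+\gamma hv+hg,\qquad e:=\gamma e_x+e_v .
\]
Expand the squares in $\V$ and use $U_0(x+\Delta x)\le U_0(x)+\langle g,\Delta x\rangle+\frac12\alpha L|\Delta x|^2$. The terms in $\langle g,v\rangle$ cancel, and we get
\[
\V(F_\tau(z))-\V(z)\le-2\gamma h\big(\langle g,x\rangle+|v|^2\big)+\gamma h\,\mathcal R,
\]
where
\[
\gamma h\,\mathcal R:=4\langle g,e_x\rangle+2\langle v,e_v\rangle+2\langle\gamma x+v,e\rangle
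+2\alpha L|\Delta x|^2+|\gamma\Delta x+\Delta v|^2+|\Delta v|^2 .
\]
Put $u:=|v|$, $\varrho:=\sqrt{\alpha a}\,|x|$ and $D:=\varrho^2+u^2$. Since $\langle g,x\rangle+|v|^2\ge D-C$ and $\V\le C(1+D)$, it suffices to prove
\begin{equation}\label{eq:goal}
\mathcal R\le1.9\,D .
\end{equation}
For small $h$ this is immediate, because $\mathcal R\le Ch|z|^2$. The remaining arithmetic shows that $h\le h_0$ is small enough.

Set $\varepsilon:=(1+\gamma)\kappa h$ and $\delta:=(1+\kappa)\alpha Lh/\gamma$. Assumption \ref{as:h}, together with $2+13\alpha a\ge10\sqrt{\alpha a}$, gives $\gamma h\le\frac15$ and
\[
\delta\le\frac a{64L},\qquad\frac{\varepsilon}{1\wedge\gamma}\le\frac{a}{13L},\qquad\varepsilon\le\frac{\sqrt{\alpha a}}{10},\qquad
\eta:=\frac\varepsilon{1\wedge\gamma}+(1+\varepsilon)\delta\le\frac a{10L}\le\frac1{10}.
\]
Let $w:=\alpha L|x|/\gamma$, so that $|g|\le\gamma w$, and let $S:=u+w$ and $S':=u+2w$. The predictor $y$ satisfies $|y-x|\le(1+\kappa)hS$, hence $|G(y)-g|\le\gamma\delta S$.

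With $r:=h-\tau h$, consider the step with exact coefficients and frozen force,
\[
\Delta x^\circ:=h\phi(h)v-hr\phi(r)g,\qquad\Delta v^\circ:=(\psi(h)-1)v-h\psi(r)g .
\]
The identity $\gamma r\phi(r)+\psi(r)=1$ gives $\gamma\Delta x^\circ+\Delta v^\circ=-hg$. By Taylor's formula, $\gamma|\Delta x^\circ|$ and $|\Delta v^\circ|$ are at most $\gamma hS$, while $\gamma|\Delta x^\circ-hv|$ and $|\Delta v^\circ+\gamma hv+hg|$ are at most $\frac12(\gamma h)^2S'$. Since $h\le1$, the coefficient bounds of Assumption \ref{as:scheme} hold with $p=1$. They give $|\gamma r\Phi_2(r)+\Psi_2(r)-1|\le\varepsilon$ and
\begin{align*}
|\Delta x-\Delta x^\circ|&\le\kappa h^2(u+\gamma w)+(1+\kappa)\gamma h^2\delta S\le h\eta S,\\
|\Delta v-\Delta v^\circ|&\le\kappa h^2(u+\gamma w)+(1+\kappa h)\gamma h\delta S\le\gamma h\eta S,\\
|e|&\le\varepsilon h(u+\gamma w)+(1+\varepsilon)\gamma h\delta S\le\gamma h\eta S .
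\end{align*}
In particular, $|\Delta x|\le1.1hS$, $|\Delta v|\le1.1\gamma hS'$ and $|\gamma\Delta x+\Delta v|=|e-hg|\le0.55\gamma hS'$. Inserting these bounds,
\begin{align}
\mathcal R&\le(4w+2u)\big(\tfrac12\gamma hS'+\eta S\big)+2u\eta S+2|x||e|/h+2.5\,\delta S^2+1.6\,\gamma hS'^2\notag\\
&=2.6\,\gamma hS'^2+(4\eta+2.5\,\delta)S^2+2|x||e|/h .\label{eq:three}
\end{align}

We bound the three terms using
\[
(1+\kappa)\gamma hw^2=\delta\alpha L|x|^2\le\tfrac1{64}\varrho^2,\qquad
\tfrac aLw^2=\tfrac{\alpha L}{\gamma^2}\varrho^2\le\tfrac34\varrho^2 .
\]
By the Cauchy--Schwarz inequality, $\gamma hS'^2\le(\frac15+\frac1{16})D$ and $\frac aLS^2\le\frac74D$. As $4\eta+2.5\,\delta\le0.44\,a/L$, the first two terms of \eqref{eq:three} are at most $0.7D$ and $0.8D$. For the third, note that $\varepsilon|x|\le\varrho/10$ and
\[
(1+\varepsilon)\gamma\delta|x|=(1+\varepsilon)(1+\kappa)\gamma hw\le\tfrac{14}{13}\big(\tfrac15+\tfrac1{13}\big)^{1/2}\tfrac\varrho8\le\tfrac\varrho{10}.
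\]
The first bound on $|e|$ then yields
\[
2|x||e|/h\le2\big(\varepsilon+(1+\varepsilon)\gamma\delta\big)|x|u+2\eta\alpha L|x|^2\le0.4\,\varrho u+0.2\,\varrho^2\le0.4D .
\]
Adding the three bounds proves \eqref{eq:goal}.
\end{proof}

\subsection{Restoring the noise}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
By \eqref{eq:V}, the function $H:=\sqrt\V$ is $C$-Lipschitz, and $c|z|\le H(z)\le C(1+|z|)$. Since $\V\ge1$ and $\sqrt{1+s}\le1+s/2$, Lemma \ref{lem:drift} gives, with some $c\le1$,
\begin{equation}\label{eq:H}
H(F_\tau(z))\le(1-ch)H(z)+Ch .
\end{equation}
Directly from \eqref{eq:scheme}, the map $F_\tau-\mathrm{id}$ is $Ch$-Lipschitz, and
\[
|\bar Z_{k+1}-F_{\tau_k}(\bar Z_k)-\xi_k|\le Ch\big(\sqrt d+|\zeta_k|\big).
\]

Define $\Gamma_0:=0$ and $\Gamma_{k+1}:=(1-h)\Gamma_k+\xi_k$. The $\xi_k$ are independent centered Gaussian vectors with $\E|\xi_k|^2\le Cdh$. So $\Gamma_k$ is centered Gaussian with $\E|\Gamma_k|^2\le Cd$, and thus $\|\Gamma_k\|_4\le C\sqrt d$. Conditioning on $\tau_k$ shows likewise that $\|\zeta_k\|_4\le C\sqrt d$.

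The noise $\xi_k$ cancels in the recursion for $Y_k:=\bar Z_k-\Gamma_k$, which leaves
\[
|Y_{k+1}-F_{\tau_k}(Y_k)|\le Ch\big(\sqrt d+|\zeta_k|+|\Gamma_k|\big).
\]
By \eqref{eq:H}, the Lipschitz property of $H$ and Minkowski's inequality,
\[
\|H(Y_{k+1})\|_{2q}\le(1-ch)\|H(Y_k)\|_{2q}+Ch\sqrt d .
\]
Hence $\|H(Y_k)\|_{2q}\le\|H(Z_0)\|_{2q}+C\sqrt d$ for all $k$. As $\bar Z_k=Y_k+\Gamma_k$, the claim follows.
\end{proof}

\section{Proof of Proposition \ref{prop:fin}: finite-time error analysis}\label{sec:finite}

We measure the bias and the fluctuation of a random vector together, by the norm
\[
[Y]:=|\E Y|+h^{1/2}\|Y\|_2 .
\]

\begin{lem}[\textbf{One-step error}]\label{lem:local}
Let $Z_0=\bar Z_0=z=(x,v)$ be deterministic, and put $m:=|z|+\sqrt d$. Then
\[
[Z_h-\bar Z_1]\le Cm^qh^{p+1}.
\]
\end{lem}

\begin{proof}
Define the deterministic function $f(s):=K(h-s)\nabla U(x+sv)$ and its quadrature error
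\[
J:=hf(s_0)-\int_0^hf(s)\,\dd s .
\]
Subtracting \eqref{eq:scheme} from \eqref{eq:voc}, we have
\begin{equation}\label{eq:dec}
\begin{aligned}
Z_h-\bar Z_1-\alpha J={}&(K-K_1)(h)v+\alpha h(K_2-K)(h-s_0)\nabla U(x+s_0v)\\
&+\sigma\int_0^h(K-K_3)(h-s)\,\dd W_s\\
&+\alpha hK_2(h-s_0)\big(\nabla U(\bar X_{0+\tau_0})-\nabla U(x+s_0v)\big)\\
&-\alpha\int_0^hK(h-s)\big(\nabla U(X_s)-\nabla U(x+sv)\big)\,\dd s .
\end{aligned}
\end{equation}

\emph{Reduction to the straight line.} We claim that each of the five terms on the right has norm $[\,\cdot\,]$ at most $Cm^qh^{p+1}$. It suffices to prove this for each fixed value of $\tau_0$. For the first three terms it follows from Assumption \ref{as:scheme}, which gives $|K-K_1|\le2\kappa h^{p+1}$ and $|K-K_i|\le2\kappa h^p$ on $[0,h]$ for $i=2,3$. Here the stochastic integral is centered and has $L^2$ norm at most $C\sqrt d\,h^{p+1/2}$.

For the last two terms, let $\Delta$ be either $X_s-x-sv$, or $\bar X_{0+\tau_0}-x-sv$ with $s=s_0$. We need
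\begin{equation}\label{eq:line}
[\nabla U(x+sv+\Delta)-\nabla U(x+sv)]\le Cm^qh^p .
\end{equation}
Gr\"onwall's inequality gives $\|Z_s\|_2\le Cm$ for $s\le1$. Also $|\Phi_1-1|\le Ch$ and $|\Phi_2-1|\le Ch^{p-1}$ on $[0,h]$. By \eqref{eq:voc} or \eqref{eq:scheme}, $\Delta$ is therefore a term of $L^2$ norm at most $Cmh^p$ plus a centered Gaussian vector of $L^2$ norm at most $Cmh^{3/2}$. Thus
\[
|\E\Delta|\le Cmh^p,\qquad\|\Delta\|_2\le Cmh^{p\wedge\frac32}.
\]
For $p\le\frac32$, the Lipschitz property of $\nabla U$ now gives \eqref{eq:line}. For $p=2$ it gives the $L^2$ part of \eqref{eq:line}, and Taylor's formula at the deterministic point $x+sv$ bounds the mean by $L|\E\Delta|+\frac12L_H\|\Delta\|_2^2\le Cm^2h^2$.

\emph{The quadrature error.} It remains to show that $[J]\le Cm^qh^{p+1}$.
\begin{enumerate}
\item The function $f$ is $Cm$-Lipschitz, so $|J|\le Cmh^2$ for every $\tau_0$. This settles $p=1$.
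\item If $\tau_0$ is uniform, then also $\E J=0$, so $[J]\le Cmh^{5/2}$. This settles $p=\frac32$.
\item If $\nabla^2U$ is Lipschitz, then $f'$ is $Cm^2$-Lipschitz. For $\tau_0=\frac12$, the midpoint rule gives $|J|\le Cm^2h^3$. This settles $p=2$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fin}]
Let $E_k:=Z_{kh}-\bar Z_k$ and $M:=(\|Z_0\|_{2q}+\sqrt d)^q$. Let $\hat Z_{k+1}$ be the value at time $(k+1)h$ of the solution of \eqref{eq:ULD} started from $\bar Z_k$ at time $kh$. Then $E_{k+1}=E_k+A_k+B_k$, where
\[
A_k:=Z_{(k+1)h}-\hat Z_{k+1}-E_k,\qquad B_k:=\hat Z_{k+1}-\bar Z_{k+1}.
\]
The noise in \eqref{eq:ULD} is additive and the drift is Lipschitz, so $|A_k|\le Ch|E_k|$. Let $\E_k$ denote expectation given $Z_0$, $(W_t)_{t\le kh}$ and $\tau_0,\dots,\tau_{k-1}$. Lemma \ref{lem:local}, applied conditionally, and Proposition \ref{prop:mom} give
\[
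\|\E_kB_k\|_2\le CMh^{p+1},\qquad\|B_k\|_2\le CMh^{p+1/2}.
\]
Expanding the square and using Young's inequality, we obtain
\begin{equation}\label{eq:global}
\begin{aligned}
\|E_{k+1}\|_2^2&=\|E_k\|_2^2+2\E\langle E_k,A_k+\E_kB_k\rangle+\|A_k+B_k\|_2^2\\
&\le(1+Ch)\|E_k\|_2^2+CM^2h^{2p+1}.
\end{aligned}
\end{equation}
Since $E_0=0$ and $nh\le2$, it follows that $\|E_n\|_2\le CMh^p$.
\end{proof}

\section{Conclusion}

The six convergence theorems of \cite{LWY} follow from an oscillation estimate for the semigroup, a deterministic inequality for one step, and the error of a one-point quadrature rule. The argument recovers their orders in $d$ and $h$ for every stepsize and friction they allow, with at least the same decay rate. We have not evaluated the dimension-free constant $C$, nor optimized the pair $(C_E,\lambda)$ produced in Section \ref{sec:erg}. Any better pair, such as an explicit one from \cite{Sch} where it applies, can be inserted directly into \eqref{eq:main}.

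\end{document}
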